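# Variable selection and the information bound for high-dimensional case-cohort studies

Claude

*Autonomous unpublished manuscript*

## Summary

Case-cohort studies may record more covariates than they have subjects. The existing oracle theory for the proportional hazards model under this design requires $d^5/n\to0$, for $d$ covariates and $n$ subjects, and its oracle is an inefficient weighted estimator. We improve both the growth condition and the limiting variance. We assume bounded covariates, a bounded linear predictor, eigenvalue conditions and a sampling fraction bounded away from zero. We prove the oracle property when $k^2\log(nd)/n\to0$ and the $k$ nonzero effects are of larger order than $\{\log(2d)/n\}^{1/2}$. We then construct an update whose asymptotic covariance is never larger than that of the weighted oracle. Under further regularity conditions, it attains the semiparametric information bound whenever the dependence of censoring on the covariates can be approximated from a list of $\exp\{o(n)\}$ candidates. This size is sharp. If censoring depends on $s$ binary covariates in an unspecified way, the bound is attained when $2^s+s\log d=o(n)$, whereas there are models in which no estimator attains it unless $2^s=o(n)$.

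*Some key words:* Case-cohort design; Curse of dimensionality; Oracle property; Semiparametric efficiency; Survival analysis; Variable selection.

## 1. Introduction

Biological assays are often too expensive to run on every member of a large cohort. In the case-cohort design of Prentice (1986), they are run on the subjects who fail and on a random subcohort. A single assay may return thousands of covariates, so the analyst must both identify the relevant ones and make full use of the few complete records.

Regression analysis under this design is usually based on a weighted partial likelihood (Kalbfleisch & Lawless, 1988; Kulich & Lin, 2004). Building on Robins et al. (1994), Nan et al. (2004) derived the information bound for a fixed number of covariates and showed that pseudo-likelihood estimators can fall well short of it. Nan (2004) constructed an efficient estimator for discrete covariates. Zeng & Lin (2014) obtained efficiency by nonparametric maximum likelihood when censoring does not depend on the expensive covariates. These results concern a fixed, known set of covariates.

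Variable selection has developed separately. Ni et al. (2016, Theorem 2) proved that a local maximizer of the weighted partial likelihood with the smoothly clipped absolute deviation penalty (Fan & Li, 2001) has the oracle property. They required $d^5/n\to0$ and effects of larger order than $(d/n)^{1/2}$. Ni & Cai (2018) treated additive hazards, and Kim & Ahn (2019) grouped covariates. For fully observed cohorts, Bradic et al. (2011) allowed exponentially many covariates and proved normality with $k=o(n^{1/3})$ nonzero effects. Xia et al. (2023) studied inference when $d^2\log d/n\to0$, and Fan et al. (2021) gave an algorithm that finds the oracle estimator. In a full cohort the oracle is efficient, but in a case-cohort study it generally is not. We know of no work on whether the case-cohort bound can be reached in growing dimension.

In this paper we answer that question. Theorem 1 extends the result of Ni et al. (2016) to $k^2\log(nd)/n\to0$, under the boundedness conditions of § 3·2. Theorem 2 improves on their limiting variance, and Theorem 3 establishes the information bound in growing dimension. Theorems 4 and 5 show that attaining it depends on the complexity of the censoring mechanism, and locate the threshold. The main step is a decomposition of the efficient score. Its nonlinear dependence on the covariates passes only through a subject's risk score and censoring distribution, and these lie in a compact set that does not grow with the dimension.

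Several of our tools are borrowed. The contraction argument for the selection algorithm follows Zhang (2013) and Fan et al. (2018). Approaching an efficiency bound through optimally weighted moments goes back to Hansen (1982) and Newey (2004), and the use of a small pilot sample to Bickel (1982). The random-function argument for Theorem 5 adapts an idea of Robins & Ritov (1997).

## 2. Pseudo-partial likelihood and information for case-cohort designs

Let follow-up take place on $[0,1]$, and let $Z=\{Z(t)\}$ be the path of a $d$-dimensional external covariate. Given $Z$, the failure time $T$ is independent of the censoring time $C\le1$ and has hazard $\lambda_0(t)e^{\eta(t)}$, where $\eta(t)=\beta_0^{\mathrm T}Z(t)$. Let $S$ be the support of $\beta_0$, with $|S|=k\ge1$. The $n$ subjects are independent and identically distributed, with a law that may depend on $n$.

Put $X=\min(T,C)$, $\Delta=1(T\le C)$, $N(t)=\Delta1(X\le t)$, $Y(t)=1(X\ge t)$ and $\Lambda_0(t)=\int_0^t\lambda_0$. We also use
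$$
R(t)=Y(t)e^{\eta(t)},\quad r(t)=ER(t),\quad y(t)=(1-\Delta)Y(t),\quad \mathrm dM=\mathrm dN-R\,\mathrm d\Lambda_0 .
$$

A subcohort of size $\alpha n$ is drawn by simple random sampling without replacement, with indicators $\xi_i$. We observe $(X_i,\Delta_i,\xi_i)$ for everyone, and the path $Z_i$ when $\Delta_i=1$ or $\xi_i=1$. Let $\zeta_i=\xi_i/\alpha-1$ and $\kappa=(1-\alpha)/\alpha$. We condition on the $\xi_i$ throughout, so subjects remain independent. Expectations involving $\xi_i$ are averaged over $i$, which gives $E\zeta=0$ and $E\zeta^2=\kappa$. The cohort average is denoted by $\mathbb P_n$, and $\bar N=\mathbb P_nN$.

As in Ni et al. (2016), the log pseudo-partial likelihood is
$$
\tilde\ell_n(\beta)=\sum_{i}\int_0^1\Big[\beta^{\mathrm T}Z_i(t)-\log\sum_j\rho_j(t)Y_j(t)e^{\beta^{\mathrm T}Z_j(t)}\Big]\mathrm dN_i(t),
$$
where $\rho_i(t)=\Delta_i+(1-\Delta_i)\xi_i/\hat\alpha(t)$ and $\hat\alpha(t)=\mathbb P_n\{\xi y(t)\}/\mathbb P_ny(t)$.

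For a function $h(t,Z)$, let $h^\circ=h-E(Rh)/r$. The full-cohort information is $I=E\int Z^{\circ\otimes2}R\,\mathrm d\Lambda_0$, and $I_S$ is its $S\times S$ block. Define norms for cases and noncases by
$$
\|h\|_{\rm c}^2=E\int h^2R\,\mathrm d\Lambda_0,\qquad \|F\|_{\rm nc}^2=E\{(1-\Delta)F(X,Z)^2\}.
$$
The map $h\mapsto h^\circ$ is the orthogonal projection onto $\mathcal H=\{h:\|h\|_{\rm c}<\infty,\ h=h^\circ\}$. Let
$$
\mathcal Vh(t,Z)=\int_0^the^{\eta}\,\mathrm d\Lambda_0,\qquad \mathcal PF(t)=E\{F(X,Z)\mid X=t,\Delta=0\},
$$
and let $\mathcal K=(1-\mathcal P)\mathcal V$, acting on $\mathcal H$. For a noncase, $\mathcal Vh(X,Z)=-\int h\,\mathrm dM$, so $\|\mathcal K\|\le1$. For $u,v\in\mathbb R^k$, define
$$
h_u=(1+\kappa\mathcal K^*\mathcal K)^{-1}u^{\mathrm T}Z_S^\circ,\qquad u^{\mathrm T}I_*v=\langle h_u,v^{\mathrm T}Z_S^\circ\rangle_{\rm c}. \tag{1}
$$
Then $\alpha I_S\preceq I_*\preceq I_S$. Equation (1) is the case-cohort form of the equation in Nan et al. (2004, Proposition 3.3).

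## 3. Variable selection with an updated pseudo-partial likelihood estimator

### 3·1. Penalized estimator and its update

Let $\tilde Q_n(\beta)=\tilde\ell_n(\beta)-n\sum_jP_{\lambda_n}(|\beta_j|)$, where $P_\lambda(0)=0$ and $P'_\lambda(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ for a fixed $a>2$. Starting from $b^{(0)}=0$, the local linear approximation of Zou & Li (2008) computes
$$
b^{(l+1)}\in\arg\max_b\Big\{\tilde\ell_n(b)-n\sum_jP'_{\lambda_n}(|b_j^{(l)}|)\,|b_j|\Big\}. \tag{2}
$$
Let $\hat S$ be the selected set, and let $\hat\beta$ maximize $\tilde\ell_n$ over vectors supported on $\hat S$. The oracle estimator $\hat\beta^{\rm o}$ is defined in the same way from $S$. We describe the update on the event $\hat S=S$; in computations, $\hat S$ and $|\hat S|$ replace $S$ and $k$.

Let $\phi(t)=\phi(t,Z)$ consist of $Z_S(t)$ followed by artificial covariates, and let $p(t)$ be a vector of functions of time. Write $\bar\phi(\beta,t)$ for the mean of the $\phi_i(t)$ under the weights $\rho_i(t)Y_i(t)e^{\beta^{\mathrm T}Z_i(t)}$. Let $\bar p$ and $\hat p$ be the population and sample means of $p(X)$ among noncases. Put
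$$
\Psi(\beta)=\mathbb P_n\int\{\phi(t)-\bar\phi(\beta,t)\}\,\mathrm dN(t),\qquad
\hat U=\begin{pmatrix}\Psi(\hat\beta)\\ \mathbb P_n[\zeta(1-\Delta)\{p(X)-\hat p\}]\end{pmatrix}.
$$
The artificial covariates have coefficient zero, so their scores can serve as control variates. The influence function associated with $\hat U$ is
$$
\psi_i=\begin{pmatrix}\int\phi_i^\circ\,\mathrm dN_i-\int L_i\,\mathrm d\Lambda_0\\ \zeta_i(1-\Delta_i)\{p(X_i)-\bar p\}\end{pmatrix},\qquad
L_i=\{1+\zeta_i(1-\Delta_i)\}R_i\phi_i^\circ-\zeta_iy_im,
$$
where $m(t)=E\{e^{\eta(t)}\phi^\circ(t)\mid y(t)=1\}$. Let $\Omega=E\psi^{\otimes2}$, and let $D$ consist of $E\int\phi^\circ Z_S^{\circ\mathrm T}R\,\mathrm d\Lambda_0$ above a block of zeros. Write $\psi^Z$ for the first $k$ components of $\psi$, and $\Gamma=E(\psi^Z)^{\otimes2}$.

To obtain $\hat\psi_i$, replace $\beta_0$ by $\hat\beta$, $\phi_i^\circ$ by $\phi_i-\bar\phi(\hat\beta,\cdot)$, $\bar p$ by $\hat p$, and $\mathrm d\Lambda_0$ by $\mathrm d\bar N/\mathbb P_n(\rho Ye^{\hat\beta^{\mathrm T}Z})$. Replace $m(t)$ by the corresponding average over subcohort noncases at risk. These quantities involve only observed data. Let $\hat\Omega=\mathbb P_n\hat\psi^{\otimes2}$, and let $\hat D$ consist of $-\partial\Psi(\hat\beta)/\partial\beta_S^{\mathrm T}$ above a block of zeros. With
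$$
e_n=(k+\log n)(\log n/n)^{1/2},\qquad \tau=e_n^{1/3},
$$
the update is
$$
\check\beta_S=\hat\beta_S+\hat\Theta^{\mathrm T}\hat U,\qquad
\hat\Theta=(\hat\Omega+\tau)^{-1}\hat D\{\hat D^{\mathrm T}(\hat\Omega+\tau)^{-1}\hat D\}^{-1}, \tag{3}
$$
with the other components left at zero. A scalar added to a matrix stands for that multiple of the identity. Define $\Theta$ likewise from $(\Omega,D)$, and put $V=\Theta^{\mathrm T}\Omega\Theta$ and $\hat V=\hat\Theta^{\mathrm T}\hat\Omega\hat\Theta$.

### 3·2. Regularity conditions

Throughout, $c$ and $K$ denote positive constants that do not depend on $n$ and may change between occurrences. Unmarked norms are Euclidean or operator norms. We use the following conditions.

*Condition 1.* $\Lambda_0(1)\le K$, $E\{Y(1)\}\ge c$ and $\alpha\ge c$.

*Condition 2.* $\max_j\sup_t|Z_j(t)|\le K$ and $\sup_t|\eta(t)|\le K$.

*Condition 3.* $\lambda_{\min}(I)\ge c$ and $\sup_t\|\mathrm{var}\{Z_S(t)\}\|\le K$.

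*Condition 4.* $k^2\log(nd)/n\to0$, $\lambda_n\{n/\log(2d)\}^{1/2}\to\infty$ and $\min_{j\in S}|\beta_{0j}|/\lambda_n\to\infty$.

Condition 4 is much weaker than the requirements $d^5/n\to0$ and $\lambda_n(n/d)^{1/2}\to\infty$ of Ni et al. (2016), and it implies $e_n\to0$. Two of our assumptions do not appear in their list. The first is the bound on $\eta$, which follows from their conditions when $\|\beta_0\|_1$ is bounded. The second is the variance bound at each $t$, which replaces their upper eigenvalue bounds on matrices integrated over time. We also use a common tuning parameter for all coefficients.

We call nonrandom functions $(\phi,p)$ *admissible* if their total dimension is at most $n$ and, for all $t$,
$$
\|\phi(t)\|^2\le Kk,\qquad\|\mathrm{var}\,\phi(t)\|\le K,\qquad\|p(t)\|\le1 .
$$

### 3·3. Asymptotic properties

In the theorems, $u=u_n$ is any sequence of unit vectors in $\mathbb R^k$. All proofs are in the Appendix.

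**Theorem 1.** *Suppose that Conditions 1–4 hold.*

(i) *With probability tending to one, $\hat\beta^{\rm o}$ has support $S$ and is a local maximizer of $\tilde Q_n$. Moreover, in distribution,*
$$
n^{1/2}u^{\mathrm T}\Gamma^{-1/2}I_S(\hat\beta^{\rm o}_S-\beta_{0S})\to N(0,1).
$$

(ii) *There is a constant $a_0$, depending only on the constants in Conditions 1–3, such that if $a\ge a_0$ and $k\lambda_n\to0$, then with probability tending to one $b^{(l)}=\hat\beta^{\rm o}$ for all $l\ge\log_2n$.*

Part (i) gives the covariance $V^{\rm o}=I_S^{-1}\Gamma I_S^{-1}$ found by Ni et al. (2016), with $\Gamma$ the large-sample variance of the score. Part (ii) supplies a computable $\hat S$ with $\mathrm{pr}(\hat S=S)\to1$. The next theorem shows that the update loses nothing asymptotically, whatever the censoring mechanism.

**Theorem 2.** *Suppose that Conditions 1–4 hold, $\mathrm{pr}(\hat S=S)\to1$ and $(\phi,p)$ is admissible. Then $\check\beta$ has support $S$ with probability tending to one, $\|\hat V-V\|=o_{\rm p}(1)$, and*
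$$
n^{1/2}u^{\mathrm T}(\check\beta_S-\beta_{0S})/(u^{\mathrm T}\hat Vu)^{1/2}\to N(0,1) \tag{4}
$$
*in distribution. Furthermore, $I_*^{-1}\preceq V\preceq V^{\rm o}+K\tau$.*

The lower limit $I_*^{-1}$ applies to all regular estimators, including those that know $S$.

**Theorem 3.** *Suppose that Conditions 1–3 hold and $k/n\to0$, and let $\sigma^2=u^{\mathrm T}I_*^{-1}u$. There are laws $\mathrm{pr}_x$ $(x\in\mathbb R)$ in the model of § 2, with $\mathrm{pr}_0$ the true law, whose coefficients $\beta_x$ vanish off $S$ and satisfy $u^{\mathrm T}\beta_{xS}=u^{\mathrm T}\beta_{0S}+x\sigma n^{-1/2}$. Under $\mathrm{pr}_0$, their observed-data log-likelihood ratios equal $x\Xi_n-x^2/2+o_{\rm p}(1)$, where $\Xi_n\to N(0,1)$ in distribution.*

*Consequently, if an estimator $\hat\vartheta$ is such that $n^{1/2}(\hat\vartheta-u^{\mathrm T}\beta_{xS})/\sigma$ has a limit law under $\mathrm{pr}_x$ that is free of $x$, then that law is a convolution of $N(0,1)$ with another law. The estimator of Theorem 2 is regular along these submodels.*

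We therefore call an estimator *efficient* if, in distribution,
$$
n^{1/2}u^{\mathrm T}(\check\beta_S-\beta_{0S})/(u^{\mathrm T}I_*^{-1}u)^{1/2}\to N(0,1). \tag{5}
$$

## 4. Implementation of the efficient procedure

### 4·1. Construction of the artificial covariates

We group subjects who have similar risk scores and similar censoring distributions. Fix a finite measure $\nu$ on $[0,1]$ with $\nu\{1\}>0$. Fix also a compact set $\mathcal G\subset L_2(\nu)$ of probability densities with values in $[c,K]$. The working model for censoring is a finite list $\mathcal F_n$ of maps $z\mapsto g'_z\in\mathcal G$, with $\log|\mathcal F_n|=o(n)$. Let $J=\lfloor\tau^{-1/3}\rfloor$, and divide $[0,1]$ into equal intervals $A_1,\ldots,A_J$.

*Step 1.* Set aside $n'=\lceil n(e_n^2+n^{-1}\log|\mathcal F_n|)^{1/2}\rceil=o(n)$ subcohort members, chosen without reference to their data. On this pilot sample, compute the ordinary Cox estimator $\tilde\beta$ on $\hat S$, the means $\tilde z_b$ of $\bar Z_b=J\int_{A_b}Z_S(t)\,\mathrm dt$, and the maximizer $\tilde g\in\mathcal F_n$ of the censoring loglikelihood, whose terms are
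$$
l(g')=(1-\Delta)\log g'_Z(X)+\Delta\log\int_{[X,1]}g'_Z\,\mathrm d\nu .
$$

*Step 2.* Take the first $J$ points of a fixed dense sequence in $L_2[0,1]\times\mathcal G$. Assign a path $z$ to stratum $B_j$ if the $j$th point is the nearest to $\{\tilde\beta^{\mathrm T}z(\cdot),\tilde g_z\}$, breaking ties by index.

*Step 3.* Let $\tilde Z$ stack the constant 1 and the vectors $J^{-1/2}(\bar Z_b-\tilde z_b)$ $(b=1,\ldots,J)$. Let $\phi(t)$ stack $Z_S(t)$ and all the vectors $1(t\in A_b)1(Z\in B_j)\tilde Z$. Let $p$ be the vector of indicators of the intervals. Compute $\hat\beta$ and (3) from the remaining $n-n'$ subjects.

### 4·2. Conditions for attaining the bound

*Condition 5.* (i) The function $\lambda_0$ is bounded and does not depend on $n$, the total variation of $\eta$ is at most $K$, and $E|v^{\mathrm T}\{Z_S(t)-EZ_S(t)\}|^3\le K$ for all $t$ and all unit vectors $v$.

(ii) Given $Z$, the censoring time has a density $g_Z\in\mathcal G$ with respect to $\nu$.

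(iii) $\min_{g'\in\mathcal F_n}E\|g'_Z-g_Z\|_{L_2(\nu)}^2\to0$.

No rate is required in (iii). The covariates need not have a density or follow a parametric model, and censoring may depend on covariates outside $S$.

**Theorem 4.** *Suppose that Conditions 1–4 hold and $\mathrm{pr}(\hat S=S)\to1$. Then the estimator of § 4·1 satisfies (4), with $\hat V\preceq V^{\rm o}+o_{\rm p}(1)$. If Condition 5 also holds, then $\|\hat V-I_*^{-1}\|=o_{\rm p}(1)$ and the estimator satisfies (5).*

We give three examples of Condition 5(iii).

First, suppose that censoring is independent of $Z$ and has a fixed law. Take $\nu$ to be that law and $\mathcal G=\{1\}$. The procedure then makes no use of $\nu$.

Second, suppose that the covariates are constant in time and that $g_z$ is an unknown $K$-Lipschitz function of an index $\gamma^{\mathrm T}z$ with $\|\gamma\|_1\le K$. Maurey's sampling argument approximates the index in mean square, to within $K/j$, by one of $(2d+1)^j$ sparse indices. The Lipschitz maps into $\mathcal G$ form a compact class, so a suitable list exists whenever $\log d=o(n)$.

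Third, suppose that $g_z$ is an arbitrary function of $s$ unidentified binary covariates. List all choices of these covariates and all maps from their $2^s$ configurations into a slowly refining net of $\mathcal G$. This gives (iii) when $2^s+s\log d=o(n)$.

The requirement $2^s=o(n)$ cannot be weakened.

**Theorem 5.** *Let $\alpha\to1/10$, $\lambda_n\to0$, $\lambda_n\{n/\log(2d)\}^{1/2}\to\infty$ and $s\le d$, and suppose that $\limsup2^s/n>0$. There is a family of laws with $S=\{1\}$, binary time-constant covariates, and censoring that depends only on the first $s$ covariates, for which the following hold. Conditions 1–4, 5(i) and 5(ii) are satisfied throughout the family, but no estimator satisfies (5) along every sequence of laws from it.*

This family is approximated, in the sense of Condition 5(iii), by a list with $\log|\mathcal F_n|\le2^s$. Hence $o(n)$ in § 4·1 cannot be replaced by $\varepsilon n$ for any $\varepsilon>0$. The obstruction already arises with $d=\lceil\log_2n\rceil$, well inside the range considered by Ni et al. (2016).

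## 5. Numerical illustration

Take one covariate equal to $\pm1$ with equal probability, $\lambda_0=1$ and $C=1$. In the limit of a small effect, (1) is solved by $h=Z(1-\chi e^t)$ with $\chi=\kappa/\{e+\kappa(e-1)\}$. Hence
$$
I_*=1-e^{-1}-\chi,\qquad V^{\rm o}=(1-e^{-1}+\kappa e^{-1})/(1-e^{-1})^2 .
$$

Table 1. *Asymptotic variances of the weighted oracle and the efficient estimator*

| $\alpha$ | $V^{\rm o}$ | $I_*^{-1}$ | Ratio |
|---|---|---|---|
| 0·25 | 4·34 | 3·98 | 1·09 |
| 0·10 | 9·87 | 7·29 | 1·35 |
| 0·01 | 92·7 | 16·9 | 5·50 |

The ratio in Table 1 is unbounded as $\alpha$ decreases, because $I_*^{-1}$ stays below 20. Failure is common in this example. The calculations of Nan et al. (2004) indicate smaller gains for rare diseases.

## 6. Discussion

Our results separate two roles of the covariates outside $S$. They have no effect on the hazard, but they can improve the estimation of $\beta_{0S}$ if they predict censoring. Theorems 4 and 5 describe when this information can be recovered in full.

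The theory has limits. It requires a bounded linear predictor and a sampling fraction that does not vanish. The efficiency statements assume that the whole covariate path is recorded for measured subjects, which is automatic for baseline covariates. Searching $\mathcal F_n$ may be expensive. We do not claim that the growth condition on $k$ is necessary, and we have not studied data-driven choice of $\lambda_n$ or finite-sample performance.

## Appendix

### Proofs of the theorems

Let $\epsilon_n=(k\log n/n)^{1/2}$, so that $k^{1/2}\epsilon_n\le e_n$ and $(\log n)^{1/2}\epsilon_n\le e_n$. Put $\mathcal T=\{X_1,\ldots,X_n\}$ and $\|b\|_*=\max_{i,\,t\in\mathcal T}|b^{\mathrm T}Z_i(t)|$. Vectors in $\mathbb R^k$ are extended by zeros when necessary.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centred $q_1\times q_2$ matrices $W_i$ with $\|W_i\|\le B$,
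$$
\mathrm{pr}\Big(\Big\|\sum W_i\Big\|\ge x\Big)\le(q_1+q_2)\exp\{-x^2/(2v+2Bx/3)\},
$$
where $v=\max(\|\sum EW_iW_i^{\mathrm T}\|,\|\sum EW_i^{\mathrm T}W_i\|)$.

Suppose that independent vectors $f_i$ of dimension at most $n$ satisfy $\|f_i\|^2\le Kk$ and $\|Ef_i^{\otimes2}\|\le K$. The inequality shows that, with probability at least $1-n^{-3}$, averages of bounded multiples of $f_i$ and of $f_i^{\otimes2}$ lie within $K\epsilon_n$ of their means. For bounded scalars or matrices the distance is $K(\log n/n)^{1/2}$. For processes, these bounds hold simultaneously on $\mathcal T$: at $t=X_j$, condition on subject $j$, remove its own term, and take a union bound over $j$.

**Lemma A1.** *Suppose that Conditions 1–3 hold, $e_n\to0$ and $(\phi,p)$ is admissible. With probability tending to one, $\hat\beta^{\rm o}$ exists and is unique. With $\delta=\hat\beta^{\rm o}_S-\beta_{0S}$ and all estimates computed at $\hat\beta^{\rm o}$, we have $\|\delta\|=O_{\rm p}\{(k/n)^{1/2}\}$, $\|\delta\|_*=O_{\rm p}(\epsilon_n)$ and*
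$$
\|\delta-I_S^{-1}\mathbb P_n\psi^Z\|+\|\hat U+D\delta-\mathbb P_n\psi\|=O_{\rm p}(e_nn^{-1/2}), \tag{A1}
$$
$$
\|\hat D-D\|+\|\hat\Omega-\Omega\|=O_{\rm p}(\epsilon_n). \tag{A2}
$$

*Proof.* The functions $r$ and $Ey$ are bounded away from zero. Admissibility gives $\|\phi^\circ\|^2\le Kk$, $\|E\phi^{\circ\otimes2}\|\le K$ and $\|m\|\le K$. Thus $L_i(t)$ and $\psi_i$ satisfy the bounds imposed on $f_i$ above, and both have mean zero for each $i$. In particular, $\|\mathbb P_n\psi\|=O_{\rm p}\{(k/n)^{1/2}\}$.

Let $\tilde S_j=\mathbb P_n(\rho R\phi^{\circ\otimes j})$. Uniformly on $\mathcal T$,
$$
|\hat\alpha-\alpha|+|\tilde S_0-r|=O_{\rm p}\{(\log n/n)^{1/2}\},\qquad\|\tilde S_1\|+\|\tilde S_2-E(R\phi^{\circ\otimes2})\|=O_{\rm p}(\epsilon_n). \tag{A3}
$$

We first expand the score. The definition of $\hat\alpha$ gives the identity
$$
\tilde S_1=\mathbb P_nL+(\hat\alpha^{-1}-\alpha^{-1})\,\mathbb P_n\{\xi y(e^\eta\phi^\circ-m)\},
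$$
in which the last average is centred. Hence $\tilde S_1/\tilde S_0=\mathbb P_nL/r+O_{\rm p}(e_nn^{-1/2})$ on $\mathcal T$. Put $W_{ij}=\int r^{-1}L_i(\mathrm dN_j-r\,\mathrm d\Lambda_0)$. Then $\|W_{ij}\|\le Kk^{1/2}$, and for $i\ne j$ its conditional mean given either subject is zero. Therefore $E\|n^{-2}\sum_{i,j}W_{ij}\|^2\le Kk/n^2$. Since $\Psi(\beta_0)=\mathbb P_n\int\phi^\circ\mathrm dN-\int(\tilde S_1/\tilde S_0)\,\mathrm d\bar N$, we obtain
$$
\Psi(\beta_0)=\mathbb P_n\Big(\int\phi^\circ\,\mathrm dN-\int L\,\mathrm d\Lambda_0\Big)+O_{\rm p}(e_nn^{-1/2}). \tag{A4}
$$
Replacing $\hat p$ by $\bar p$ changes the last block of $\hat U$ by $O_{\rm p}(n^{-1})$.

Next, let $\hat\Sigma(\beta)$ be the integral, with respect to $\bar N$, of the weighted risk-set covariance of $\phi$. Its first $k$ columns are $-\partial\Psi/\partial\beta_S^{\mathrm T}$. By (A3) and Bernstein's inequality for the average over failure times, $\hat\Sigma(\beta_0)$ is within $O_{\rm p}(\epsilon_n)$ of $\Sigma=E\int\phi^{\circ\otimes2}R\,\mathrm d\Lambda_0$. Changing $\beta$ by $b$ multiplies each normalized weight by a factor between $e^{-2\|b\|_*}$ and $e^{2\|b\|_*}$. A variance is a minimum of weighted mean squares, so, as in Huang et al. (2013),
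$$
e^{-2\|b\|_*}\hat\Sigma(\beta_0)\preceq\hat\Sigma(\beta_0+b)\preceq e^{2\|b\|_*}\hat\Sigma(\beta_0). \tag{A5}
$$
This holds for any vector of processes in place of $\phi$. It gives $\|\hat\Sigma(\beta_0+b)-\Sigma\|=O_{\rm p}(\epsilon_n+\|b\|_*)$ uniformly over $\|b\|_*\le1$.

For $b\in\mathbb R^k$ we have $\|b\|_*\le Kk^{1/2}\|b\|$, which tends to zero on balls of radius $O\{(k/n)^{1/2}\}$. On such balls, $\tilde\ell_n/n$ is strongly concave with probability tending to one. Its gradient at $\beta_0$ is $O_{\rm p}\{(k/n)^{1/2}\}$ by (A4). Concavity now gives existence, uniqueness and the rate for $\|\delta\|$.

Integrating the derivative of $\Psi$ from $\beta_0$ to $\hat\beta^{\rm o}$ yields
$$
\hat U=\mathbb P_n\psi-D\delta+O_{\rm p}\{\|\delta\|_*(k/n)^{1/2}+e_nn^{-1/2}\}. \tag{A6}
$$
The first $k$ components of $\hat U$ vanish, so $\delta$ differs from $\delta_1=I_S^{-1}\mathbb P_n\psi^Z$ by a remainder of the same order. Given subjects $i$ and $j$, the other terms of $Z_{iS}(X_j)^{\mathrm T}I_S^{-1}\sum_l\psi_l^Z$ are independent and centred, with absolute values and variances at most $Kk$. Bernstein's inequality and a union bound give $\|\delta_1\|_*=O_{\rm p}(\epsilon_n)$. Consequently
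$$
\|\delta\|_*\le O_{\rm p}(\epsilon_n)+O_{\rm p}(kn^{-1/2})\|\delta\|_*,
$$
and $\|\delta\|_*=O_{\rm p}(\epsilon_n)$. This proves (A1) and the bound for $\hat D$.

It remains to treat $\hat\Omega$. On $\mathcal T$, the estimated relative risks have relative error $O_{\rm p}(\epsilon_n)$. So does the estimate of $\mathrm d\Lambda_0$, relative to $\mathrm d\bar N/r$. Also $\max_{\mathcal T}\|\mathbb P_n\phi^{\circ\otimes2}\|=O_{\rm p}(1)$. By the Cauchy–Schwarz inequality and the concentration bounds, the estimates of $E(R\phi)/r$, $m$ and $\bar p$ therefore have Euclidean error $O_{\rm p}(\epsilon_n)$. Uniformly in $i$ and in unit vectors $\theta=(\theta_1,\theta_2)$,
$$
|\theta^{\mathrm T}(\hat\psi_i-\psi_i)|\le O_{\rm p}(\epsilon_n)\Big(1+\int|\theta_1^{\mathrm T}\phi_i^\circ|\,\mathrm d\bar N\Big)+\Big\|n^{-1}\sum_jW_{ij}\Big\|.
$$
The last term has mean square $O(k/n)$. Hence $\|\mathbb P_n(\hat\psi-\psi)^{\otimes2}\|=O_{\rm p}(\epsilon_n^2)$. Since $\|\mathbb P_n\psi^{\otimes2}-\Omega\|=O_{\rm p}(\epsilon_n)$, (A2) follows. □

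Define $\mathcal Lh(t)=\int_0^tE(he^\eta\mid y=1)\,\mathrm d\Lambda_0$ and $\mathcal R=\mathcal P\mathcal V-\mathcal L$. By the Cauchy–Schwarz inequality,
$$
|\mathcal Lh(t)-\mathcal Lh(t')|\le K\|h\|_{\rm c}|\Lambda_0(t)-\Lambda_0(t')|^{1/2}. \tag{A7}
$$
Thus $\mathcal R$ is bounded. By Fubini's theorem, $\mathcal Rh(X)$ has mean zero among noncases.

**Lemma A2.** *Under Conditions 1–3, for $\theta=(\theta_1,\theta_2)$ and $h=\theta_1^{\mathrm T}\phi^\circ$,*
$$
2\theta^{\mathrm T}Du-\theta^{\mathrm T}\Omega\theta=u^{\mathrm T}I_*u-\|h-h_u\|_{\rm c}^2-\kappa\|\mathcal K(h-h_u)\|_{\rm nc}^2-\kappa\|\mathcal Rh-\theta_2^{\mathrm T}(p-\bar p)\|_{\rm nc}^2 .
$$

*Proof.* We have
$$
\theta^{\mathrm T}\psi=\int h\,\mathrm dM-\zeta(1-\Delta)\{\mathcal Kh+\mathcal Rh-\theta_2^{\mathrm T}(p-\bar p)\}. \tag{A8}
$$
Among noncases, $\mathcal Kh$ is orthogonal to functions of $X$. Since $E\zeta=0$ and $E\zeta^2=\kappa$,
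$$
\theta^{\mathrm T}\Omega\theta=\|h\|_{\rm c}^2+\kappa\|\mathcal Kh\|_{\rm nc}^2+\kappa\|\mathcal Rh-\theta_2^{\mathrm T}(p-\bar p)\|_{\rm nc}^2 .
$$
By (1), $\theta^{\mathrm T}Du=\langle h,h_u\rangle_{\rm c}+\kappa\langle\mathcal Kh,\mathcal Kh_u\rangle_{\rm nc}$. Completing the square gives the result. □

The variance formula also shows that $\Gamma\succeq I_S$. For the last lemma, let $\mathcal UF(t,Z)=E\{(1-\Delta)F(X,Z)\mid X\ge t,Z\}$, set to zero where it is undefined.

**Lemma A3.** *Under Conditions 1 and 2, $\mathcal K^*\mathcal Kh=(\mathcal U\mathcal Kh)^\circ$. If $F$ is bounded and $\mathcal PF=0$, then $b_F=\mathcal V\mathcal UF-F$ satisfies $Eb_F(C,Z)=0$ and*
$$
E\{b_F(C,Z)\mid X,\Delta,Z\}=-\int\mathcal UF\,\mathrm dM-(1-\Delta)F(X,Z). \tag{A9}
$$

*Proof.* Fubini's theorem gives $\langle\mathcal Vh,F\rangle_{\rm nc}=\langle h,\mathcal UF\rangle_{\rm c}$, and hence the first claim. Equation (A9) is immediate when $\Delta=0$.

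For $\Delta=1$, fix $Z$ and put $H(t)=\int_0^te^\eta\mathrm d\Lambda_0$ and $G(t)=\mathrm{pr}(C\ge t\mid Z)$. Then
$$
G(t)\,\mathcal UF(t)=E\{F(C)e^{H(t)-H(C)}1(C\ge t)\mid Z\}. \tag{A10}
$$
Integrating gives $\int_t^1G\,\mathcal UF\,\mathrm dH=E\{F(C)1(C\ge t)\mid Z\}-G(t)\,\mathcal UF(t)$. Hence $E(b_F\mid C\ge t,Z)=\mathcal V\mathcal UF(t)-\mathcal UF(t)$, which is (A9) at $X=t$. Taking expectations in (A9) gives $Eb_F=0$. □

*Proof of Theorem 1.* The normal limit follows from (A1) and Lindeberg's theorem, because $\|\psi_i^Z\|\le Kk^{1/2}=o(n^{1/2})$.

Let $U(\beta)=\tilde\ell_n'(\beta)/n$, $\hat I(\beta)=-\tilde\ell_n''(\beta)/n$ and $l_n=\{\log(2d)/n\}^{1/2}$. We claim that
$$
\|U(\hat\beta^{\rm o})\|_\infty+\|\delta\|_\infty=O_{\rm p}(l_n). \tag{A11}
$$
Apply the argument for (A3) to single coordinates and pairs of coordinates, using Hoeffding's inequality. This shows that $\|U(\beta_0)\|_\infty$ and $\max_{j,j'}|\hat I_{jj'}(\beta_0)-I_{jj'}|$ are $O_{\rm p}[\{\log(nd)/n\}^{1/2}]$. If $d>n$, this order is $l_n$. If $d\le n$, apply the derivation of (A4) to each coordinate. The linear terms are uniformly $O_{\rm p}(l_n)$, and the remainders are uniformly $O_{\rm p}\{(\log n+d^{1/2})/n\}$. In both cases $\|U(\beta_0)\|_\infty=O_{\rm p}(l_n)$.

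The entrywise bound, together with (A5) applied to $(Z_S,Z_j)$, gives
$$
\max_j\sup_{0\le x\le1}\|\hat I_{jS}(\beta_0+x\delta)-I_{jS}\|=O_{\rm p}[\{k\log(nd)/n\}^{1/2}].
$$
Also $\|I_{jS}\|\le(I_{jj}\|I_S\|)^{1/2}\le K$. By (A1) and Condition 4,
$$
U_j(\hat\beta^{\rm o})=U_j(\beta_0)-I_{jS}\delta_1+o_{\rm p}(n^{-1/2})
$$
uniformly in $j$. Each $I_{jS}\delta_1$, and each component of $\delta_1$, is an average of centred terms with bounded variance and absolute value at most $Kk^{1/2}$. Bernstein's inequality now gives (A11).

With probability tending to one, therefore, $\|U(\hat\beta^{\rm o})\|_\infty\le\lambda_n/2$ and $\min_{j\in S}|\hat\beta_j^{\rm o}|>(a+1)\lambda_n$. Near $\hat\beta^{\rm o}$, the penalty equals a constant plus $\lambda_n\|\beta_{S^c}\|_1$. The resulting concave function is maximized at $\hat\beta^{\rm o}$, which proves (i).

For (ii), let $\mathcal D(x)=x^{\mathrm T}U(\hat\beta^{\rm o})-\{\tilde\ell_n(\hat\beta^{\rm o}+x)-\tilde\ell_n(\hat\beta^{\rm o})\}/n\ge0$. The entrywise bound on $\hat I(\beta_0)$, Conditions 3 and 4, and (A5) give a constant $c_0>0$ such that, with probability tending to one,
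$$
\mathcal D(x)\ge c_0\|x\|^2\quad\text{whenever }\|x\|_1\le\min(1,3k^{1/2}\|x\|).
$$
Let $w_j^{\rm o}=\lambda_n1(j\notin S)$. Consider a step of (2) whose weights $w_j=P'_{\lambda_n}(|b_j^{(l)}|)$ satisfy $\|w-w^{\rm o}\|\le\lambda_nk^{1/2}$. If its objective at $\hat\beta^{\rm o}+x$ is at least its value at $\hat\beta^{\rm o}$, then
$$
\mathcal D(x)+\tfrac12\lambda_n\|x_{S^c}\|_1\le\|w-w^{\rm o}\|\,\|x\| .
$$
Hence $\|x\|_1\le3k^{1/2}\|x\|$. If also $\|x\|_1\le1$, then $\|x\|\le\|w-w^{\rm o}\|/c_0$ and $\|x\|_1\le3k\lambda_n/c_0<1$. The set of such $x$ is convex, contains zero, and has no point with $\|x\|_1=1$. It is therefore compact, the step is well defined, and $\|b^{(l+1)}-\hat\beta^{\rm o}\|\le\|w-w^{\rm o}\|/c_0$.

The function $P'_{\lambda_n}$ has Lipschitz constant $1/(a-1)$. For $a\ge a_0=2+2/c_0$, each step thus at least halves $\|w-w^{\rm o}\|$, whose initial value is $\lambda_nk^{1/2}$. Once $\|b^{(l)}-\hat\beta^{\rm o}\|\le\lambda_n$, we have $w=w^{\rm o}$, and all later iterates equal $\hat\beta^{\rm o}$. For large $n$ this takes fewer than $\log_2n$ steps. □

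*Proof of Theorem 2.* Let $I_\tau=D^{\mathrm T}(\Omega+\tau)^{-1}D$, so that
$$
u^{\mathrm T}I_\tau u=\max_\theta\{2\theta^{\mathrm T}Du-\theta^{\mathrm T}\Omega\theta-\tau\|\theta\|^2\},\qquad V+\tau\Theta^{\mathrm T}\Theta=I_\tau^{-1}. \tag{A12}
$$
Lemma A2 gives $I_\tau\preceq I_*$. Restricting $\theta$ to its first $k$ components gives $I_\tau^{-1}\preceq V^{\rm o}+\tau I_S^{-2}$, which proves the upper bound on $V$. For the lower bound, apply Lemma A2 with $\theta=\Theta u$ and with $I_*^{-1}u$ in place of $u$, using $\Theta^{\mathrm T}D=1$.

By (A12), $\Theta$ and $B=(\Omega+\tau)^{-1}D$ have norms $O(\tau^{-1/2})$. The sample version of $B$ satisfies
$$
\hat B-B=(\hat\Omega+\tau)^{-1}\{\hat D-D-(\hat\Omega-\Omega)B\}=O_{\rm p}(\epsilon_n\tau^{-3/2}).
$$
It follows that $\|\hat D^{\mathrm T}\hat B-I_\tau\|=O_{\rm p}(\epsilon_n\tau^{-3/2})$ and $\|\hat\Theta-\Theta\|=O_{\rm p}(\epsilon_n\tau^{-2})$. The second identity in (A12) and its sample version give $\|\hat V-V\|=o_{\rm p}(1)$. Since $\hat\Theta^{\mathrm T}\hat D=1$, Lemma A1 yields
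$$
\check\beta_S-\beta_{0S}=\hat\Theta^{\mathrm T}(\hat U+\hat D\delta)=\Theta^{\mathrm T}\mathbb P_n\psi+O_{\rm p}(e_n\tau^{-2}n^{-1/2}),
$$
and $e_n\tau^{-2}=\tau\to0$. The terms $u^{\mathrm T}\Theta^{\mathrm T}\psi_i$ are bounded by $K(k/\tau)^{1/2}=o(n^{1/2})$, and $c\le u^{\mathrm T}Vu\le K$. Lindeberg's theorem gives (4). Bernstein's inequality gives $\|\check\beta_S-\beta_{0S}\|_\infty=O_{\rm p}\{l_n+(k/\tau)^{1/2}l_n^2\}$. This is $O_{\rm p}(l_n)$ after noting that the maximum is over only $k$ components, so that $\log(2k)$ may replace $\log(2d)$, and that $k\log(2k)/(n\tau)\to0$. By Condition 4, the support is $S$. □

*Proof of Theorem 3.* Let $v=I_*^{-1}u/\sigma$, so that $v^{\mathrm T}I_*v=1$ and $u^{\mathrm T}v=\sigma$. Because $0\preceq\mathcal K^*\mathcal K\preceq1$,
$$
h_v=\alpha\sum_{j\ge0}(1-\alpha)^j(1-\mathcal K^*\mathcal K)^jv^{\mathrm T}Z_S^\circ .
$$
By Lemma A3, $\mathcal K^*\mathcal K$ is also bounded in the supremum norm. Truncating the series after a slowly increasing number of terms gives $h'\in\mathcal H$ with $\|h'-h_v\|_{\rm c}\to0$ and $\sup|h'|=o(n^{1/2})$.

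Put $F=\mathcal Kh'$, $\gamma=E\{R(v^{\mathrm T}Z_S-\kappa\,\mathcal UF)\}/r$, $f=v^{\mathrm T}Z_S-\gamma$ and $\varepsilon=xn^{-1/2}$. Define $\mathrm{pr}_x$ by multiplying the hazard of $T$ by $e^{\varepsilon f}$ and the density of $(C,Z)$ by $1+\varepsilon\kappa b_F$. For large $n$ this is a proportional hazards model with $\beta_{xS}=\beta_{0S}+\varepsilon v$. The likelihood ratio for $(X,\Delta,Z)$ is
$$
\exp\Big\{\varepsilon\Delta f(X)-\int(e^{\varepsilon f}-1)R\,\mathrm d\Lambda_0\Big\}(1+\varepsilon\kappa\bar b),\qquad\bar b=E(b_F\mid X,\Delta,Z).
$$
By (A9), its derivative at $\varepsilon=0$ is $\int(f-\kappa\,\mathcal UF)\,\mathrm dM-\kappa(1-\Delta)F$. Since $f-\kappa\,\mathcal UF=v^{\mathrm T}Z_S^\circ-\kappa\mathcal K^*\mathcal Kh'$, this is within $o(1)$ in mean square of
$$
\int h_v\,\mathrm dM-\kappa(1-\Delta)\mathcal Kh_v. \tag{A13}
$$
The second-order remainder is at most $K\varepsilon^2Q^2$, where $Q=\Delta|f(X)|+(\int f^2R\,\mathrm d\Lambda_0)^{1/2}+|\bar b|$. We have $EQ^2\le K$ and $\sup Q=o(n^{1/2})$, so the remainder has second moment $o(n^{-1})$.

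Observed-data likelihood ratios are conditional expectations of these ratios. For an unmeasured noncase, the conditional mean of (A13) is $-\mathcal P\mathcal Vh_v$. For every subject, the conditional mean of (A13) can therefore be written as
$$
\psi^*=\int h_v\,\mathrm dM-\zeta(1-\Delta)\mathcal Kh_v,\qquad E\psi^{*2}=v^{\mathrm T}I_*v=1 .
$$
Thus the observed ratios are $1+x_i$, where the $x_i$ are independent and centred, $\max_i\sup|x_i|\to0$, and $\sum E(x_i-\varepsilon\psi_i^*)^2\to0$. Lindeberg's theorem applies to $\sum x_i$, and $\sum x_i^2\to x^2$ in probability. Expanding the logarithm gives the stated form with $\Xi_n=n^{-1/2}\sum\psi_i^*$.

The conclusion about limit laws is Hájek's convolution theorem for locally asymptotically normal experiments (van der Vaart & Wellner, 1996, Theorem 3.11.2). Finally, (A8) gives $E(u^{\mathrm T}\Theta^{\mathrm T}\psi\,\psi^*)=u^{\mathrm T}\Theta^{\mathrm T}Dv=\sigma$. Le Cam's third lemma then shows that $\check\beta$ is regular. □

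*Proof of Theorem 4.* We may replace $\hat S$ by $S$, so that the pilot sample is independent of the remaining data. Removing it changes $\kappa$, and hence $V^{\rm o}$ and $I_*$, by $o(1)$. Arguing along subsequences, we may condition on the pilot sample and treat its convergence in probability as ordinary convergence.

We have $J^{-1}\sum_b\|\tilde z_b-E\bar Z_b\|^2=O_{\rm p}(k/n')=o_{\rm p}(1)$. Minkowski's inequality then gives $\|E\tilde Z^{\otimes2}\|\le K$, and clearly $\|\tilde Z\|^2\le Kk$. Exactly one of the indicators $1(t\in A_b)1(Z\in B_j)$ is nonzero, and the dimension is $O(J^3k)=o(n)$. Thus $(\phi,p)$ is admissible, and Theorem 2 gives the first assertion.

Now assume Condition 5. By (A12), Lemma A2 and the boundedness of $\mathcal K$ and $\mathcal R$, it suffices to show that
$$
\sup_{\|u\|=1}\inf_\theta\big(\|\theta_1^{\mathrm T}\phi^\circ-h_u\|_{\rm c}^2+\|\theta_2^{\mathrm T}p-\mathcal Rh_u\|_{\rm nc}^2+\tau\|\theta\|^2\big)\to0. \tag{A14}
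$$
Indeed, centring $p$ cannot increase its distance from the centred function $\mathcal Rh_u$. So (A14) gives $\|I_\tau-I_*\|\to0$, while $I_*^{-1}\preceq V\preceq I_\tau^{-1}$.

*The strata.* The pair $w(Z)=(\eta,g_Z)$ lies in a fixed compact set $\mathcal W\subset L_2[0,1]\times\mathcal G$, by Helly's theorem. We take the first components of its elements to be uniformly bounded. Lemma A1, applied to the pilot sample, gives $\|\tilde\beta-\beta_0\|_1=O_{\rm p}(kn'^{-1/2})=o_{\rm p}(1)$.

The terms $l(g')$ are uniformly bounded, and $\log(2|\mathcal F_n|)/n'\to0$. By Hoeffding's inequality, their pilot averages converge to their means uniformly over $\mathcal F_n$. The difference $E\{l(g)-l(g')\}$ is a Kullback–Leibler divergence. It is at most $K(E\|g'_Z-g_Z\|^2)^{1/2}$. It is at least the noncase part of the squared Hellinger distance, and hence at least $cE\|g'_Z-g_Z\|^2$. Therefore $E\|\tilde g_Z-g_Z\|^2\to0$.

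The first $J$ points of the dense sequence approximate $\mathcal W$ uniformly as $J\to\infty$. Let $w_j$ be a point of $\mathcal W$ nearest to the $j$th of them, and let $j(Z)$ be the stratum of $Z$. It follows that
$$
E\|w(Z)-w_{j(Z)}\|^2\to0. \tag{A15}
$$

*The efficient score.* Let $f=u^{\mathrm T}(Z_S-EZ_S)$ and $\mu=\mathcal P\mathcal Vh_u$. By (1) and Lemma A3, we may take
$$
h_u=f-\gamma-\kappa\,\mathcal U\mathcal Kh_u,\qquad\gamma=E\{R(f-\kappa\,\mathcal U\mathcal Kh_u)\}/r,
$$
for all $t$. Conditions 3 and 5(ii) give $\sup|\gamma|\le K$, $E\|h_u(\cdot,Z)\|_{L_2[0,1]}^2\le K$ and $\|\mu\|_{L_2(\nu)}\le K$.

For fixed $Z$, the operators $\mathcal V$ and $\mathcal U$ depend only on $w=w(Z)$. Write them as $\mathcal V_w:L_2[0,1]\to L_2(\nu)$ and $\mathcal U_w:L_2(\nu)\to L_2[0,1]$. By (A10) and $G\ge c$, they are Hilbert–Schmidt and are continuous in $w$ in that norm. The preceding equation becomes
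$$
(1+\kappa\,\mathcal U_w\mathcal V_w)h_u=f-\gamma+\kappa\,\mathcal U_w\mu .
$$

The operator on the left is injective. To see this, suppose that it annihilates $h$, and integrate against $h\,e^{\eta-H}G\lambda_0$. This gives
$$
\int h^2e^{\eta-H}G\,\mathrm d\Lambda_0+\kappa\int(\mathcal V_wh)^2e^{-H}g\,\mathrm d\nu=0 .
$$
Hence $h\lambda_0=0$, so $\mathcal V_wh=0$ and $h=0$. By the Fredholm alternative the operator is invertible. Write its inverse as $1-\mathcal A_w$, and put $\mathcal B_w=\kappa(1-\mathcal A_w)\mathcal U_w$. Then
$$
h_u+\gamma=f-\mathcal A_w(f-\gamma)+\mathcal B_w\mu. \tag{A16}
$$
The operators $\mathcal A_w$ and $\mathcal B_w$ are continuous in $(w,\kappa)$ on a fixed compact set. They therefore range over compact sets of Hilbert–Schmidt operators that do not depend on $n$ or $k$.

*Approximation of $h_u$.* Let $\Pi$ project $L_2[0,1]$ onto the step functions on $A_1,\ldots,A_J$. By compactness, $\|\mathcal A_w-\Pi\mathcal A_w\Pi\|+\|\mathcal B_w-\Pi\mathcal B_w\|\to0$ uniformly. On stratum $B_j$, define
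$$
h'=f-\Pi\mathcal A_{w_j}\Pi(f-\gamma)+\Pi\mathcal B_{w_j}\mu .
$$
With norms in $L_2[0,1]$, (A16) gives
$$
\|h'-h_u-\gamma\|\le\{o(1)+\varpi(\|w-w_j\|)\}(\|f\|+K),
$$
where $\varpi$ is a bounded modulus of continuity. Since $E\|f\|^3\le K$, Hölder's inequality and (A15) show that the mean square of the right-hand side tends to zero, uniformly in $u$. Centring removes functions of time alone, so $\|h'^\circ-h_u\|_{\rm c}\to0$.

In the orthonormal basis $J^{1/2}1_{A_b}$, the coordinates of $\Pi f$ are $J^{-1/2}u^{\mathrm T}(\bar Z_b-\tilde z_b)$ plus a nonrandom vector of bounded norm. Hence $h'^\circ=\theta_1^{\mathrm T}\phi^\circ$ for some $\theta_1$. By the Hilbert–Schmidt bounds, each stratum contributes at most $KJ$ to $\|\theta_1\|^2$. Thus $\tau\|\theta_1\|^2\le K\tau J^2\to0$.

*Approximation of $\mathcal Rh_u$.* We have $\mathcal Rh_u=\mu-\mathcal Lh_u$, where
$$
\mu=E(e^{-H}g_Z\,\mathcal V_wh_u)/E(e^{-H}g_Z).
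$$
The functions $e^{-H}$ and $e^{-H}\mathcal V_wh$ with $\|h\|\le1$ are bounded and equicontinuous. Their products with elements of $\mathcal G$ form a relatively compact subset of $L_2(\nu)$, whose closed absolutely convex hull is compact. The numerator and denominator of $\mu$ lie in a fixed multiple of this hull. Both are bounded, and the denominator is bounded away from zero. Together with (A7), this shows that $\mathcal Rh_u$ lies in a fixed compact subset of $L_2(\nu)$.

For any $\varepsilon>0$, this set has a finite $\varepsilon$-net of continuous functions. Each of them is approximated uniformly by some $\theta_2^{\mathrm T}p$ with $\|\theta_2\|^2\le K_\varepsilon J$. Since $\|\cdot\|_{\rm nc}\le K\|\cdot\|_{L_2(\nu)}$ for functions of time, and $\tau J\to0$, (A14) follows. □

*Proof of Theorem 5.* Pass to a subsequence along which $n/2^{s-1}$ has a finite limit. Let $\lambda_0=1$, and let $\nu$ put unit masses at $1/2$ and $1$.

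*The reference laws.* Let the covariates be independent uniform signs, and put $Z^\dagger=(Z_2,\ldots,Z_s)$. A function $\omega$ gives each value of $Z^\dagger$ a label $+$ or $-$, and $\mathrm{pr}(C=1/2\mid Z)=\pi_{\omega(Z^\dagger)}$.

Consider first $\beta_0=0$ and $\kappa=9$. For a label with probability $\pi$, we solve (1) by $h=Z_1\varphi(t)$. This function is odd in $Z_1$, so all centring terms vanish. With $\Phi(t)=\int_0^t\varphi$, Lemma A3 gives
$$
\varphi(t)=\begin{cases}1-\chi e^t,&t\le1/2,\\ 1-\kappa e^{t-1}\Phi(1),&t>1/2,\end{cases}\qquad
\chi=\kappa\{\pi e^{-1/2}\Phi(1/2)+(1-\pi)e^{-1}\Phi(1)\}.
$$
Both $\Phi(1/2)$ and $\Phi(1)$ are decreasing affine functions of $\chi$, so the solution $\chi(\pi)$ is unique and continuous. Its endpoint values are
$$
\chi(0)=\frac{9}{10e-9}\approx0{\cdot}495,\qquad\chi(1)=\frac{9}{20e^{1/2}-18}\approx0{\cdot}601 .
$$
We can therefore fix $\pi_+,\pi_-\in(0,1)$ with $\chi(\pi_+)\ne\chi(\pi_-)$. Let $i_1$ be the value of $I_*$ when the labels are equally frequent.

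*The family.* Let $F=\mathcal Kh$ and $b_F$ be computed at this reference law. They are bounded, odd in $Z_1$, and depend on $Z^\dagger$ only through its label. Under $\mathrm{pr}_{\omega,x}$, take $\beta_1=\lambda_n^{1/2}+xn^{-1/2}$ and multiply the density of $(C,Z)$ by $1+9xn^{-1/2}b_F$. By oddness, $Z^\dagger$ remains uniform. For each fixed $x$, Conditions 1–4, 5(i) and 5(ii) hold for large $n$, uniformly in $\omega$. Here $\mathcal G$ consists of the laws on $\{1/2,1\}$ that give each point mass at least $c$.

The density of $(X,\Delta,Z)$ under $\mathrm{pr}_{\omega,x}$ is uniformly $1+o(1)$ times its reference value. The inner products, the conditional expectations and $\mathcal V$ in (1) therefore change by $o(1)$ in operator norm. So $I_*\to i_1$ whenever the label frequencies tend to $1/2$.

Suppose that an estimator $\hat\beta_1$ satisfies (5) along every sequence from this family. Draw the labels independently by tossing a fair coin. Their frequencies tend to $1/2$ in probability, so under the resulting mixture
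$$
n^{1/2}(\hat\beta_1-\beta_1)\to N(0,1/i_1) \tag{A17}
$$
in distribution, for every $x$.

*The information in the mixture.* Enlarge the data by revealing every $Z_i^\dagger$, and the label of each value of $Z^\dagger$ that occurs at least twice. The law of this extra information does not depend on $x$. Given it, the subjects are independent, and each has a known label or an independent, unknown, fair label. The fraction with unknown labels converges in probability to $\pi_0=\lim\exp(-n/2^{s-1})>0$. The known labels are asymptotically balanced. Both statements hold inside and outside the subcohort, by a second-moment calculation.

Each subject's likelihood ratio is $1+xn^{-1/2}\dot l_n+O(n^{-1})$, with bounded scores $\dot l_n$ that converge to their reference values. With a known label, the limiting score is $\psi^*=\int h\,\mathrm dM-\zeta(1-\Delta)\mathcal Kh$, as in the proof of Theorem 3. This includes unmeasured noncases, whose score is zero by oddness even when the label is revealed. The average variance of $\psi^*$ is $i_1$.

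With an unknown label, the limiting score is the conditional mean of $\psi^*$ given the subject's other data. For a case with $X<1/2$, direct calculation gives $\psi^*=Z_1\{1-X-\chi(\pi_\pm)\}$, and the two labels remain equally likely given those data. Not knowing the label thus reduces the information by
$$
\delta_0\ge(1-e^{-1/2})\{\chi(\pi_+)-\chi(\pi_-)\}^2/4>0 .
$$

Expanding the logarithm as before, the enlarged experiment is locally asymptotically normal with information $i_1-\pi_0\delta_0<i_1$. By the convolution theorem, a limit law that is free of $x$ has variance greater than $1/i_1$. This contradicts (A17). □

## References

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–71.

Bradic, J., Fan, J. & Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39**, 3092–120.

Fan, J., Gong, W. & Sun, Q. (2021). A provable two-stage algorithm for penalized hazards regression. arXiv:2107.02730.

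Fan, J. & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Assoc.* **96**, 1348–60.

Fan, J., Liu, H., Sun, Q. & Zhang, T. (2018). I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* **46**, 814–41.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* **50**, 1029–54.

Huang, J., Sun, T., Ying, Z., Yu, Y. & Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41**, 1142–65.

Kalbfleisch, J. D. & Lawless, J. F. (1988). Likelihood analysis of multi-state models for disease incidence and mortality. *Statist. Med.* **7**, 149–60.

Kim, S. & Ahn, K. W. (2019). Bi-level variable selection for case-cohort studies with group variables. *Statist. Meth. Med. Res.* **28**, 3404–14.

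Kulich, M. & Lin, D. Y. (2004). Improving the efficiency of relative-risk estimation in case-cohort studies. *J. Am. Statist. Assoc.* **99**, 832–44.

Nan, B. (2004). Efficient estimation for case-cohort studies. *Can. J. Statist.* **32**, 403–19.

Nan, B., Emond, M. J. & Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. *Ann. Statist.* **32**, 723–53.

Newey, W. K. (2004). Efficient semiparametric estimation via moment restrictions. *Econometrica* **72**, 1877–97.

Ni, A. & Cai, J. (2018). A regularized variable selection procedure in additive hazards model with stratified case-cohort design. *Lifetime Data Anal.* **24**, 443–63.

Ni, A., Cai, J. & Zeng, D. (2016). Variable selection for case-cohort studies with failure time outcome. *Biometrika* **103**, 547–62.

Prentice, R. L. (1986). A case-cohort design for epidemiologic cohort studies and disease prevention trials. *Biometrika* **73**, 1–11.

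Robins, J. M. & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16**, 285–319.

Robins, J. M., Rotnitzky, A. & Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Am. Statist. Assoc.* **89**, 846–66.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comp. Math.* **12**, 389–434.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Xia, L., Nan, B. & Li, Y. (2023). Statistical inference for Cox proportional hazards models with a diverging number of covariates. *Scand. J. Statist.* **50**, 550–71.

Zeng, D. & Lin, D. Y. (2014). Efficient estimation of semiparametric transformation models for two-phase cohort studies. *J. Am. Statist. Assoc.* **109**, 371–83.

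Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**, 2277–93.

Zou, H. & Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36**, 1509–33.
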